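\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathfrak N}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\KL}{KL}

\title{\Large\bfseries Tight Stochastic Complexity of Nonconvex-Strongly-Concave\\
Minimax Optimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

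\begin{document}
\maketitle

\begin{abstract}
Zhou showed that the complexity $\kappa LG\sigma^2\eps^{-4}$ of SAPD+ is optimal among zero-respecting algorithms, where $G$ bounds the initial primal-dual gap. The hard instance has dimension of order $T=LG/\eps^2$ and query-dependent Bernoulli noise. For the same problem class and stationarity criterion, we prove this bound in an absolute constant dimension, against all randomized algorithms, under additive isotropic Gaussian noise. No logarithmic factor is lost, and the result is uniform in $\kappa$. Exact primal gradients change the answer. For fixed $\kappa$ and large dual noise, the complexity in dimension $d$ is then $T^{1-\Theta(1/d)}\sigma^2/\eps^2$, so dimension of order $\log T$ is necessary and sufficient for the SAPD+ rate. Our constant-dimensional instance winds the fine structure of a hard function around a dual torus and, when $\kappa$ is large, stores the coarse structure in a perspective function.
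\end{abstract}

\section{Introduction}

Let $f$ be jointly $L$-smooth and $\mu$-strongly concave in its second argument, with no convexity in the first. The problem of interest is
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x)=\max_{y\in\Y}f(x,y),\qquad \Y\subseteq\R^{d_y}.
\end{equation}
Write $\kappa=L/\mu$, let $G$ bound the initial primal-dual gap, and put $T=LG/\eps^2$.

From gradients of variance $\sigma^2\ge\eps^2$, SAPD+ finds an $\eps$-stationary point of the Moreau envelope of $\Phi$ in $O(\kappa T\sigma^2/\eps^2)$ calls \cite{sapd}. Zhou \cite{zhou} matched this for zero-respecting algorithms. Under a primal-gap budget, Zhang, Wu and Yang \cite{zwy} obtained the same lower bound, and Wu et al.\ \cite{wu} proved it for all randomized algorithms. Each of these proofs uses a new coordinate for each of $\Theta(T)$ stages and hides that coordinate with a Bernoulli coin. The case of fixed or low dimension is posed as open in \cite[Section~6]{zwy}. We therefore ask:
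\begin{center}
\emph{How many variables does it take to force the stochastic complexity of SAPD+?}
\end{center}

A constant number is enough. On the class of \cite{zhou}, restricted to $d_x,d_y\le871$, the complexity of randomized algorithms is
\[
\Theta\!\left(\frac{\kappa LG\sigma^2}{\eps^4}\right),
\]
and additive Gaussian noise attains the lower bound. If the primal gradient must be exact, as it is in \cite{zhou}, the required dimension is $\Theta(\log T)$.

\paragraph{Why the primal-dual gap is the obstacle.}
The factor $\kappa$ arises when a hard function is placed in the dual variable and stretched by $\sqrt\kappa$. Take $L=\eps=1$. A gap of order $T$ confines the relevant dual maximizers to radius $O(\sqrt{\kappa T})$, so the unstretched function must fit in radius $O(\sqrt T)$. In fixed dimension a grid search over such a ball saves a power of $T$. Thus lifting a fixed-dimensional minimization instance in the usual way does not give the result.

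We instead split a hard function of radius $O(T)$ into two parts. The fine part has small amplitude and can be wound into the available ball. The coarse part is so well hidden that it needs much less stretching. It stays in the primal variable for moderate $\kappa$. For large $\kappa$ it enters the dual through a perspective function, which costs only $O(T)$ in the gap.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.5em]
\item \textbf{Tightness in fixed dimension.} The SAPD+ rate is optimal in constant dimension, for all randomized algorithms and Gaussian noise.
\item \textbf{Exact primal gradients in logarithmic dimension.} With noise in the dual alone, we prove the lower bound $\Omega(\kappa T^{1-C/d}\sigma^2/\eps^2)$. At $d\asymp\log T$ this contains the lower bound of \cite[Theorem~1]{zhou}.
\item \textbf{A converse.} With exact primal gradients, fixed $\kappa$ and large noise, $O(T^{1-1/(d+2)}\sigma^2/\eps^2)$ calls suffice. The logarithmic dimension is therefore optimal.
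\end{itemize}

Sections~\ref{sec:prelim}--\ref{sec:results} give the model, earlier work and the statements. Section~\ref{sec:fixed} treats fixed dimension and Section~\ref{sec:exact} treats exact primal gradients. The two underlying nonconvex functions are built in the appendix.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or spectral, and $B(c,r)$ is a closed ball. The symbols $O,\Omega,\Theta,\lesssim,\asymp$ hide absolute constants, except in Section~\ref{sec:upper}.

\subsection{The class and the criterion}

As in \cite{zhou}, a problem belongs to $\M(L,\mu,G)$ when:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Y$ is a bounded closed box with $0\in\Y$, and $f$ is $C^2$ near $\R^{d_x}\times\Y$;
\item $\nabla f$ is $L$-Lipschitz on $\R^{d_x}\times\Y$, and each $f(x,\cdot)$ is $\mu$-strongly concave;
\item each $f(\cdot,y)$ is bounded below, and $\Phi(0)-\inf_xf(x,0)\le G$.
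\end{enumerate}
Let $\M_d$ be the subclass with $d_x,d_y\le d$. With $\eta=1/(2L)$, set $\Phi_\eta(x)=\min_z\{\Phi(z)+L\norm{z-x}^2\}$. The output $\hat x$ must satisfy
\begin{equation}\label{eq:crit}
\E\norm{\nabla\Phi_\eta(\hat x)}\le\eps .
\end{equation}

\subsection{Oracle model and algorithms}

An oracle answers a feasible query with a fresh unbiased estimate of $\nabla f(x,y)$ of variance at most $\sigma^2$. The \emph{Gaussian oracle} adds $\mathcal N(0,\sigma^2I/(d_x+d_y))$ to $\nabla f$. The \emph{dual Gaussian oracle} returns $\nabla_xf$ exactly and adds $\mathcal N(0,\sigma^2I/d_y)$ to $\nabla_yf$. Both return gradients of the sample losses $f(x,y)+\ip\xi{(x,y)}$, with one query per sample.

Queries and outputs are arbitrary measurable functions of past answers and a random seed. The algorithm knows the parameters, the dimensions and the box. Let $\N(d)$ be the least fixed number of calls that guarantees \eqref{eq:crit} on $\M_d$ for every oracle. Let $\N_{\rm ex}(d)$ be the same quantity for oracles whose primal component is exact.

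We use one external result. By \cite[Theorems~1 and~3]{sapd}, as specialized to $\M(L,\mu,G)$ in \cite[Appendix~D]{zhou}, SAPD+ gives, for every $d$,
\begin{equation}\label{eq:sapd}
\N_{\rm ex}(d)\le\N(d)\lesssim\kappa(1+T)\max\{1,\sigma^2/\eps^2\}.
\end{equation}

\section{Related Work}

\paragraph{Stochastic minimax lower bounds.}
The $\eps^{-4}$ bound for nonconvex minimization is due to Arjevani et al.\ \cite{arjevani}. For problem \eqref{eq:problem}, Li et al.\ \cite{li} obtained a factor $\kappa^{1/3}$, which \cite{zhou,zwy,wu} raised to $\kappa$. The quadratic coupling in Lemma~\ref{lem:quad} is that of \cite{zwy}; we add a confining term to control the primal-dual gap. The passage from $\nabla\Phi$ to $\nabla\Phi_\eta$ follows \cite{zhou}.

\paragraph{Stationary points in low dimension.}
For minimization with exact oracles, this subject goes back to Vavasis \cite{vavasis}; see also \cite{bm,hz}. Our algorithm adapts Vavasis's idea of a grid search followed by descent. Recently, gradient descent was shown to be optimal in every dimension $d\ge7$ \cite{seven}. Ou \cite{ou} proved optimality up to logarithms for $d\ge6$ and also studied the cube. The fact that fixed dimension can force $\eps^{-2}$ exact queries is due to these works. We build our own functions because we need a two-scale decomposition and conditional variance bounds.

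\paragraph{Tools.}
Hiding a random path and redrawing its tail is the method of Aldous \cite{aldous} and Aaronson \cite{aaronson} for local search. Lemma~\ref{lem:info} is a Gaussian version of it, with the skew divergence \cite{lee} as potential. Winding a line around circles of several scales is familiar from Assouad's embedding \cite{assouad}.

\section{Main Results}\label{sec:results}

We work in the regime
\begin{equation}\label{eq:regime}
\kappa\ge50,\qquad T=LG/\eps^2\ge180^2,\qquad\sigma\ge\eps,
\end{equation}
which contains the regime $\kappa\ge370$, $T\ge440\cdot370$, $\sigma\ge\eps$ of \cite[Theorem~1]{zhou}.

\begin{theorem}[Tight complexity in fixed dimension]\label{thm:main}
Under \eqref{eq:regime}, for every $d\ge871$,
\[
\N(d)=\Theta\!\left(\frac{\kappa LG\sigma^2}{\eps^4}\right).
\]
The lower bound holds for the Gaussian oracle. If $\kappa\ge T^4$, it also holds for the dual Gaussian oracle.
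\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Lower bounds of order $\kappa T\sigma^2/\eps^2$. In each row, $T$ is formed from the stated gap.}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Gap & Algorithms & Noise & Dimension\\
\midrule
Zhou \cite{zhou} & primal-dual & zero-respecting & Bernoulli & $\Theta(T)$\\
Zhang, Wu, Yang \cite{zwy} & primal & zero-respecting & Bernoulli & $\Theta(T)$\\
Wu et al.\ \cite{wu} & primal & randomized & Bernoulli & $\Omega(T)$\\
Theorem~\ref{thm:main} & primal-dual & randomized & Gaussian & $O(1)$\\
Theorem~\ref{thm:exact} & primal-dual & randomized & dual Gaussian & $O(\log T)$\\
\bottomrule
\end{tabular}
\end{table}

The last sentence of Theorem~\ref{thm:main} does not extend to all $\kappa$.

\begin{theorem}[Exact primal gradients]\label{thm:exact}
Assume \eqref{eq:regime} and $d\ge12$.
\begin{enumerate}[label=(\alph*)]
\item For absolute constants $c,C>0$, and already for the dual Gaussian oracle,
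\[
\N_{\rm ex}(d)\ge c\,\kappa\,T^{1-C/d}\,\sigma^2/\eps^2 .
\]
\item There is $C_\kappa$, depending only on $\kappa$, such that for $\sigma/\eps$ above a threshold depending on $(\kappa,d,T)$,
\[
\N_{\rm ex}(d)\le C_\kappa\,T^{1-1/(d+2)}\,\sigma^2/\eps^2 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[The critical dimension]
Under \eqref{eq:regime}, $\N_{\rm ex}(d)=\Theta(\kappa LG\sigma^2\eps^{-4})$ whenever $d\ge\max\{12,\log T\}$. For fixed $\kappa$, $T\to\infty$ and $d=o(\log T)$, this fails for all sufficiently large $\sigma/\eps$.
\end{corollary}
\begin{proof}
In the first case $T^{C/d}\le e^C$, and \eqref{eq:sapd} gives the upper bound. In the second, $T^{-1/(d+2)}\to0$.
\end{proof}

Both lower bounds also hold for the criterion $\E\norm{\nabla\Phi(\hat x)}\le\eps$. They carry over to a primal-gap budget because $\Phi(0)-\inf\Phi\le G$. Neither the number $871$ nor the implicit constants, which are very large, have been optimized.

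\section{The Two-Scale Dual Encoding}\label{sec:fixed}

The proof of Theorem~\ref{thm:main} has four steps. We choose a hard function with two scales, encode each scale in a minimax objective, bound what Gaussian answers reveal, and rescale.

\subsection{Step 1: A hard function with two scales}

Our random instances are functions of a finite list of independent random vectors, called \emph{secrets}. They come with $J$ \emph{checkpoints} $\G_1,\dots,\G_J$, each the $\sigma$-field of an initial part of the list. For a random vector $Z$, put
\[
\Var_j(Z)=\operatorname*{ess\,sup}\ \E\big[\norm{Z-\E[Z\mid\G_j]}^2\mid\G_j\big].
\]
A random set $E$ is \emph{$m$-hidden} if $\Prob(x\in E\mid\G_j)\le2^{-m}$ for all $x$ and $j$. Write $\jet h=(h,\nabla h)$. We often use the standard inequality
\begin{equation}\label{eq:self}
\norm{\nabla h(x)}^2\le2h(x)\sup\norm{\nabla^2h}\qquad(h\ge0).
\end{equation}

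Let $\lambda(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Define a ramp and a bump by
\[
\varrho(s)=\int_{-\infty}^s\lambda(t+\tfrac12)\,dt,\qquad
\chi_{c,r}(z)=1-\lambda\big(\norm{z-c}/r-1\big).
\]
All three functions are $C^2$. We have $\varrho(s)\ge\max\{s,0\}$, with equality for $|s|\ge1/2$, and $0\le\varrho''\le2$. The bump equals $1$ on its \emph{floor} $B(c,r)$ and vanishes outside $B(c,2r)$. The region between is its \emph{shell}.

\begin{proposition}[Two-scale function]\label{prop:two}
Let $m=144$ and $n=145$. For every sufficiently large $S_0$ there is $S\in[S_0/2,S_0]$ and a random function $F=b-P-Q$ on $\R^n$, with $J=S/2$ checkpoints and an $m$-hidden set $E$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $b,P,Q$ are nonnegative and $C^2$ with Hessians of norm $O(1)$, and $b$ is deterministic with $b(0)\le1$;
\item $P\lesssim\sqrt S$, $Q\lesssim S$, and both are supported in a fixed cube $(-R,R)^n$ with $R\asymp S$;
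\item $\norm{\nabla P}+\norm{\nabla Q}\lesssim1+\norm{\nabla F}$ everywhere, and $\norm{\nabla F}\gtrsim1$ outside $E$;
\item for every $x$, $\ \sum_j\Var_j(\jet P(x))\lesssim1$ and $\sum_j\Var_j(\jet Q(x))\lesssim S^{-4}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:two}.

\subsection{Step 2: Encoding the two scales}

\paragraph{The fine part.}
Put $a=\sqrt S$. Define $q:\R^n\to(\mathbb C\times\mathbb C\times\R)^n=\R^{5n}$ by
\[
q(x)_l=\big(ae^{\mathrm ix_l/a},\ ae^{\mathrm ix_l/a^{3/2}},\ x_l/a\big).
\]
Its first derivatives are $O(1)$ and its second derivatives are $O(1/a)$. It maps $[-2R,2R]^n$ into a ball of radius $O(\sqrt S)$.

\begin{lemma}[Winding]\label{lem:wind}
There is a $C^2$ function $\widehat P$ on $\R^{5n}$ with
\[
\widehat P\circ q=P,\qquad0\le\widehat P\lesssim\sqrt S,\qquad\norm{\nabla^2\widehat P}\lesssim1,\qquad\norm{\nabla\widehat P(q(x))}\lesssim\norm{\nabla P(x)}.
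\]
For each $v$, the vector $\nabla\widehat P(v)$ is a deterministic linear function, of norm $O(1)$, of $\jet P$ at one deterministic point.
\end{lemma}
\begin{proof}
Let $v_l'$ be the first complex entry of the $l$th block of $v$, and let $r=\sqrt a/2$. Set
\[
\widehat P(v)=\sum_x\chi_{0,r}(v-q(x))\,P(x),
\]
where $x$ ranges over the solutions of $e^{\mathrm ix_l/a}=v_l'/|v_l'|$ for all $l$. The sum is empty if some $v_l'=0$.

Two solutions differ in some coordinate by $2\pi ak$ for an integer $k\ne0$. If $|k|\le\sqrt a/2$, the second entries of their images differ by $2a|\sin(\pi k/\sqrt a)|\ge4\sqrt a$. Otherwise the third entries differ by at least $\pi\sqrt a$. Both numbers exceed $4r$, so locally at most one cutoff is nonzero.

Where it is nonzero, $|v_l'|\ge a/2$, and $x_l$ is a branch of $a\arg v_l'$. Hence $x$ and $v-q(x)$ have first derivatives $O(1)$ and second derivatives $O(1/a)$ in $v$. By \eqref{eq:self} and $P\lesssim r^2$,
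\[
\norm{\nabla^2\widehat P}\lesssim P/r^2+\norm{\nabla P}/r+\norm{\nabla^2P}\lesssim1 .
\]
The cutoff equals $1$ near $v=q(x)$. The other claims follow from the product rule.
\end{proof}

\paragraph{The objective.}
Let $X=X(x)$ have coordinates $X_l=\int_0^{x_l}\chi_{0,R}(s)\,ds$. Then $|X_l|\le2R$, and the second derivatives of $X$ are $O(1/S)$. Either $X=x$ or both points lie outside $(-R,R)^n$. So $P$ and $Q$ have the same jets at $X$ as at $x$.

Fix large absolute constants $\Lambda$ and then $M$. For $0<\theta\le1$, define
\begin{equation}\label{eq:f}
f(x,y)=b(x)-\widehat P(v)-\Lambda\norm{v-q(X)}^2+\psi,\qquad v=\theta y^{(1)}\in\R^{5n}.
\end{equation}
If $\theta^2\ge S^{-4}$, take $\psi=-Q(x)$. Otherwise introduce further dual variables $y^{(0)}\in\R$ and $y^{(2)}\in\R^n$, and take
\begin{gather}
\psi=t\Big[MS-Q(u/t)-\Lambda\norm{u/t-X}^2\Big]-St^2-\frac{\norm{u-X}^2}S,\label{eq:persp}\\
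t=\frac1S+\frac{\theta y^{(0)}}{\sqrt S},\qquad u=\theta\sqrt S\,y^{(2)}.\notag
\end{gather}
The box is given by $\norm v_\infty\le C_1\sqrt S$, $\norm u_\infty\le C_1S$ and $1/(2S)\le t\le1$, for a large absolute $C_1$. It contains $y=0$, and $d_y\le6n+1=871$.

\begin{lemma}[Properties of the objective]\label{lem:obj}
There is an absolute constant $L_0$ such that, for all $\theta\in(0,1]$, we have $f\in\M(L_0,\theta^2,O(S))$, the function $\Phi$ is $L_0$-smooth, and $\norm{\nabla\Phi}\gtrsim1$ outside $E$. At every query,
\begin{equation}\label{eq:leak}
\textstyle\sum_j\Var_j(\nabla f(x,y))\lesssim\theta^2 .
\end{equation}
If $\theta^2<S^{-4}$, then $\nabla_xf$ does not depend on the secrets.
\end{lemma}
\begin{proof}
Let $C_0\ge1$ bound the Hessians of $\widehat P$ and $Q$, and take $\Lambda\ge C_0$.

\emph{Concavity.} The terms in $v$ are $\Lambda\theta^2$-strongly concave in $y^{(1)}$. The first term of \eqref{eq:persp} is the perspective of a concave function, so it is concave in $(t,u)$. The last two terms are $2\theta^2$-strongly concave in $(y^{(0)},y^{(2)})$.

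\emph{Smoothness.} On the box, $\norm{v-q(X)}\lesssim\sqrt S$, while $q\circ X$ has second derivatives $O(S^{-1/2})$. So the first three terms of \eqref{eq:f} have Hessian $O(1)$. With $h(z)=MS-Q(z)-\Lambda\norm z^2$, the first term of \eqref{eq:persp} equals
\[
t\,h(u/t)+2\Lambda\ip uX-\Lambda t\norm X^2 .
\]
The second differential of $t\,h(u/t)$ is $t^{-1}\nabla^2h(z)[du-z\,dt]^2$, where $z=u/t=O(S^2)$. In the variable $y$ its norm is $O(S\cdot\theta^2S^3)=O(1)$. The remaining terms have $xx$ and $yy$ derivatives $O(1)$ and mixed derivatives $O(\theta\sqrt S)=O(1)$.

\emph{Gap.} Each $f(\cdot,y)-b$ is bounded, and $b\ge0$. Also $\Phi(0)\le1+MS$. At $y=0$ we have $v=0$, $u=0$ and $t=1/S$. Since $\norm{q(X)}^2\lesssim S$ and $\norm X^2/S\lesssim S$, it follows that $f(x,0)\ge-O(S)$ for all $x$.

\emph{Primal function.} For $\norm{\nabla^2h}\le C_0$, put $h^\Lambda(z)=\min_p\{h(p)+\Lambda\norm{p-z}^2\}$. The minimand is $\Lambda$-strongly convex. Its minimizer $p$ is $2$-Lipschitz in $z$ and satisfies $\norm{p-z}\le\norm{\nabla h(z)}/\Lambda$ and $\nabla h^\Lambda(z)=\nabla h(p)$. Hence $h^\Lambda$ is $2C_0$-smooth, and
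\begin{equation}\label{eq:env}
\norm{\nabla h^\Lambda(z)-\nabla h(z)}\le(C_0/\Lambda)\norm{\nabla h(z)} .
\end{equation}
By \eqref{eq:self}, $\nabla\widehat P$ and $\nabla Q$ are $O(\sqrt S)$. So the unconstrained maximizer in $v$ lies in the box. So does the unconstrained maximizer $u^*$ of \eqref{eq:persp} at $t=1$, and $\norm{u^*-X}\lesssim\sqrt S$. At $(1,u^*)$ the $u$-gradient vanishes, so the $t$-derivative can be computed with $u/t$ held fixed. It equals
\[
MS-Q(u^*)-\Lambda\norm{u^*-X}^2-2S-2\ip{u^*-X}{u^*}/S,
\]
which is positive for large $M$. By concavity, $(1,u^*)$ is the maximizer over the box. Up to an additive constant, therefore,
\[
\Phi(x)=b(x)-\widehat P^\Lambda(q(X))-\widetilde Q(X),\qquad\widetilde Q\in\{Q,\ Q^{\Lambda+1/S}\}.
\]
The chain rule shows that $\Phi$ is $O(1)$-smooth. By \eqref{eq:env}, Lemma~\ref{lem:wind} and Proposition~\ref{prop:two}(iii),
\[
\norm{\nabla\Phi-\nabla F}\le C_2\Lambda^{-1}(1+\norm{\nabla F}),
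\]
with $C_2$ independent of $\Lambda$. For large $\Lambda$ the right side is at most $\norm{\nabla F}/2$ outside $E$.

\emph{Variance.} The secrets enter $\nabla f$ through $\theta\nabla\widehat P(v)$ and through $\psi$. The first contributes $O(\theta^2)$ to \eqref{eq:leak}. If $\psi=-Q$, the second contributes $O(S^{-4})=O(\theta^2)$. Otherwise the secrets enter $\nabla\psi$ only through the dual components
\[
-\theta\sqrt S\,\nabla Q(z),\qquad-\theta S^{-1/2}\big(Q(z)-\ip z{\nabla Q(z)}\big),\qquad z=u/t .
\]
These vanish unless $\norm z\lesssim S$, so they contribute $O(\theta^2S\cdot S^{-4})$.
\end{proof}

\subsection{Step 3: What Gaussian answers reveal}

\begin{definition}[Leakage]
Fix $m\ge10$. A random vector field $\Gamma$ has \emph{leakage $B$} if $\sum_j\Var_j(\Gamma(p))\le2^{-m}B^2$ at every query $p$. One index $j$, depending on $p$, may be left out of the sum, provided that redrawing the secrets after checkpoint $j$ always changes $\Gamma(p)$ by at most $B$.
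\end{definition}

The omitted index is needed only in Section~\ref{sec:exact}, where $m$ grows.

\begin{lemma}[Information bound]\label{lem:info}
Let $\Gamma$ have leakage $B$ and let $E$ be $m$-hidden. Suppose an algorithm receives $N$ answers $\Gamma(p)+\mathcal N(0,\nu^2I)$ and outputs a point of $E$ with probability at least $1/2$. Then $N\ge2Jm\nu^2/(25B^2)$.
\end{lemma}
\begin{proof}
Fixing the seed, we may assume that the algorithm is deterministic. Let $\delta=2^{-m}$. Given $j$, let $\Gamma'$ be obtained by redrawing the secrets after checkpoint $j$. Let $\pi_t$ and $\pi_t'$ be the densities of the first $t$ answers under $\Gamma$ and $\Gamma'$. Define
\[
D_{j,t}=\E\,\KL\big(\pi_t\,\big\|\,\delta\pi_t+(1-\delta)\pi_t'\big).
\]
Given $\G_j$, the output under $\Gamma'$ is independent of $E$. So the event $\hat x\in E$ has average probability at most $2\delta$ under the mixture. Data processing gives
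\[
D_{j,N}\ge\tfrac12\log\tfrac1{2\delta}-\log2=\tfrac{m-3}2\log2\ge m/5 .
\]

Fix a history of length $t$, and hence the next query $p$. Under the mixture, the next answer has mean $\Gamma'(p)$ with probability $\omega=(1-\delta)\pi_t'/(\delta\pi_t+(1-\delta)\pi_t')$ and mean $\Gamma(p)$ otherwise. Note that $\pi_t\omega\le\min\{\pi_t,\pi_t'/\delta\}$. The chain rule and convexity of $\KL$ give
\[
D_{j,t+1}-D_{j,t}\le\frac1{2\nu^2}\int\E\Big[\min\{\pi_t,\pi_t'/\delta\}\,\norm{\Gamma(p)-\Gamma'(p)}^2\Big],
\]
where the integral is over histories. For the omitted index, the expectation is at most $B^2\E\pi_t$. For any other index, let $\bar\Gamma=\E[\Gamma(p)\mid\G_j]$. By conditional independence the expectation is at most
\[
2\E\big[\pi_t\norm{\Gamma'(p)-\bar\Gamma}^2\big]+\frac2\delta\E\big[\pi_t'\norm{\Gamma(p)-\bar\Gamma}^2\big]\le\frac4\delta\Var_j(\Gamma(p))\,\E\pi_t .
\]
Summing over $j$ and $t$ yields $Jm/5\le5NB^2/(2\nu^2)$.
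\end{proof}

\subsection{Step 4: Rescaling}

\begin{lemma}[Rescaling]\label{lem:scale}
Let $f$ be a random member of $\M(L_0,L_0/\kappa,G_0)$ with fixed dimensions and box. Suppose $\Phi$ is $L_0$-smooth, $\norm{\nabla\Phi}\ge\gamma$ outside an $m$-hidden set $E$, and $\nabla f$ has leakage $B$. If $T\ge9L_0G_0/\gamma^2$, then meeting \eqref{eq:crit} on $\M(L,\mu,G)$ in these dimensions, with the Gaussian oracle, requires
\[
N\gtrsim\frac m{d_x+d_y}\cdot\frac{J\gamma^2\sigma^2}{B^2\eps^2}.
\]
The same holds for the criterion $\E\norm{\nabla\Phi(\hat x)}\le\eps$. If $\nabla_xf$ does not depend on the secrets, it also holds for the dual Gaussian oracle.
\end{lemma}
\begin{proof}
Replace $f$ by $(Ll^2/L_0)f(x/l,y/l)$ with $l=3\eps L_0/(L\gamma)$, and scale the box by $l$. Gradients are multiplied by $3\eps/\gamma$. The gap is at most $9\eps^2L_0G_0/(L\gamma^2)\le G$, so the new problem is in $\M(L,\mu,G)$. Its primal function is $L$-smooth and has gradient norm at least $3\eps$ outside $lE$.

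The proximal point $z$ of $x$ satisfies $\nabla\Phi(z)=\nabla\Phi_\eta(x)=2L(x-z)$. Hence $\norm{\nabla\Phi(x)}\le\frac32\norm{\nabla\Phi_\eta(x)}$. By Markov's inequality, either criterion forces $\hat x\in lE$ with probability at least $1/2$. Apply Lemma~\ref{lem:info} with $\nu^2\ge\gamma^2\sigma^2/(9\eps^2(d_x+d_y))$. For the last claim take $\Gamma=\nabla_yf$, since the algorithm can compute $\nabla_xf$ itself.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The upper bound is \eqref{eq:sapd}. For $T$ below an absolute constant, the lower bound is \eqref{eq:small} below. Otherwise apply Proposition~\ref{prop:two} with $S_0=c_0T$ for a small absolute $c_0$. Enlarge $L_0$ so that it also bounds $\norm{\nabla^2F}$, and set $\theta^2=L_0/\kappa$.

If $\theta\le1$, use \eqref{eq:f}. If $\theta>1$, use $F(x)-\theta^2y^2/2$ on $\Y=[-1,1]$. This problem lies in $\M(L_0,\theta^2,O(S))$, has $\Phi=F$, and satisfies \eqref{eq:leak} by Proposition~\ref{prop:two}.

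In both cases Lemma~\ref{lem:scale} applies with $m=144$, $\gamma\asymp1$, $J\asymp T$ and $B^2\asymp\theta^2\asymp1/\kappa$. It gives $N\gtrsim\kappa T\sigma^2/\eps^2$. Finally, choose $c_0$ so that $L_0c_0^4<1$. Then $\kappa\ge T^4$ implies $\theta^2<S^{-4}$, and the dual Gaussian oracle may be used.
\end{proof}

\section{Exact Primal Gradients}\label{sec:exact}

\subsection{Proof of Theorem~\ref{thm:exact}(a)}

Now the whole hard function is placed in the dual variable, and its radius determines the gap.

\begin{lemma}[Confined quadratic coupling]\label{lem:quad}
Let $F$ be $C^2$ with $\norm{\nabla^2F}\le\Lambda$, and suppose $\ip{\nabla F(x)}x\ge0$ for $\norm x\ge R$. For $\theta^2=50/\kappa\le1$, define on the box $\norm{\theta y}_\infty\le5R$
\[
f(x,y)=F(\theta y)-\Lambda\norm{\theta y-x}^2+V(x),\qquad V(x)=2\Lambda R^2\varrho\big(\norm x^2/R^2-2\big).
\]
Then $f\in\M(50\Lambda,50\Lambda/\kappa,\frac92\Lambda R^2)$, the function $\Phi$ is $50\Lambda$-smooth, and $\norm{\nabla\Phi}\ge\norm{\nabla F}/2$ everywhere.
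\end{lemma}
\begin{proof}
We have $\nabla V=4\Lambda\varrho'x$ and $\norm{\nabla^2V}\le44\Lambda$. Thus $f$ is $49\Lambda$-smooth and $\Lambda\theta^2$-strongly concave. The point $v=\theta y^*(x)$, with $y^*(x)$ the maximizer, is $2$-Lipschitz in $x$. So $\nabla\Phi=2\Lambda(v-x)+\nabla V$ is $50\Lambda$-Lipschitz.

The function $F$ has a minimizer in $B(0,R)$, so $\norm{\nabla F(x)}\le\Lambda(R+\norm x)$. Hence $\Phi(0)\le F(0)+\Lambda R^2/2$. Since $V\ge2\Lambda\norm x^2-4\Lambda R^2$, each $f(\cdot,y)$ is bounded below and $f(x,0)\ge F(0)-4\Lambda R^2$.

Let $\norm x\le2R$. The unconstrained maximizer is within $\norm{\nabla F(x)}/\Lambda\le3R$ of $x$, so it is feasible. Then $p=2\Lambda(v-x)$ equals $\nabla F(v)$, and $\norm{p-\nabla F(x)}\le\norm p/2$. Because $\ip{\nabla F(x)}{\nabla V}\ge0$, we get $\ip p{\nabla V}\ge-\norm p\norm{\nabla V}/2$. Therefore $\norm{\nabla\Phi(x)}^2\ge\frac34\norm p^2\ge\frac13\norm{\nabla F(x)}^2$.

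Let $\norm x\ge2R$. Then $\nabla\Phi=2\Lambda(v+x)$. Optimality gives $\ip{\nabla F(v)-2\Lambda(v-x)}v\ge0$, and so $3\norm v\le R+2\norm{v+x}$. Thus $3\norm x\le R+5\norm{v+x}$, and $\norm{\nabla\Phi(x)}\ge\Lambda\norm x\ge\frac23\norm{\nabla F(x)}$.
\end{proof}

Suppose $F$ is random on a space of dimension at most $2m$, has gradient norm at least $\gamma$ outside an $m$-hidden set, and $\nabla F$ has leakage $B$. Then $\nabla f$ has leakage $\theta B$, and $\nabla_xf$ is deterministic. For both Gaussian oracles, Lemma~\ref{lem:scale} gives
\begin{equation}\label{eq:quadbound}
T\ge8100\,\Lambda^2R^2/\gamma^2\quad\Longrightarrow\quad N\gtrsim(J\gamma^2/B^2)\,\kappa\sigma^2/\eps^2 .
\end{equation}
For example, let $F(x)=\norm{x-e}^2/2$ with $e$ uniform in $B(0,2)\subset\R^{10}$. Take one trivial checkpoint, $E=B(e,1)$, $m=10$, $\Lambda=\gamma=1$, $R=2$ and $B=4$. Under \eqref{eq:regime} this proves
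\begin{equation}\label{eq:small}
N\gtrsim\kappa\sigma^2/\eps^2 .
\end{equation}
Appendix~\ref{app:compact} constructs a function whose number of checkpoints is nearly $R^2$.

\begin{proposition}[Compact hard function]\label{prop:compact}
Let $\rho\ge2^{16}$ and $K\ge1$ be integers, and let $m=10K$. There is a random $F$ on $\R^{11K+1}$ satisfying the hypotheses on $F$ in Lemma~\ref{lem:quad} and \eqref{eq:quadbound}, with
\[
J=\rho^{2K},\qquad R=4\rho^{K+3},\qquad\Lambda,\ 1/\gamma,\ B\le\rho^{O(1)} .
\]
The last three exponents do not depend on $K$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Let $K_1=\lfloor(d-1)/11\rfloor\ge d/22$ and $\rho=\max\{2^{16},\lceil T^{1/(2K_1)}\rceil\}$. The condition in \eqref{eq:quadbound} holds if $\rho^{2K+C_3}\le T$, for an absolute $C_3>0$. Let $K$ be the largest integer with this property; then $K\le K_1$. If $K\ge1$, \eqref{eq:quadbound} gives $N\gtrsim T\rho^{-O(1)}\kappa\sigma^2/\eps^2$. Otherwise $T<\rho^{2+C_3}$, and \eqref{eq:small} gives the same bound. Finally, $\rho\le2^{16}T^{11/d}$.
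\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(b)}\label{sec:upper}

\begin{proof}
Here constants may depend on $\kappa$, but not on $d$. Scale so that $L=\eps=1$, $G=T$ and $f(0,0)=0$. Strong convexity of the proximal subproblem gives $\norm{\nabla\Phi_\eta}\le2\norm{\nabla\Phi}$. After changing the target accuracy by a constant factor, it is enough to achieve $\E\norm{\nabla\Phi(\hat x)}\lesssim1$.

Let $D=T^{1-1/(d+2)}$, $u(x)=\sqrt{1+\norm x^2}-1$ and $\Psi=\Phi+u$. The maximizer $y^*$ is $\kappa$-Lipschitz, so $\Psi$ is $3\kappa$-smooth. Its minimum is attained in the ball $X_0=\{u\le T\}$, of radius $O(T)$.

\emph{Grid search.} We find $x_0\in X_0$ with $\E\Psi(x_0)-\min\Psi\lesssim D$. If $T/D$ is below a large constant, take $x_0=0$. Otherwise put $Y_0=\Y\cap B(0,3\sqrt{\kappa T})$ and $\Phi^0(x)=\max_{Y_0}f(x,\cdot)$. Then
\begin{equation}\label{eq:inactive}
\Phi^0(x)\le\Phi(0)+T\quad\Longrightarrow\quad\Phi^0(x)=\Phi(x).
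\end{equation}
Indeed, $f(x,0)\ge\Phi(0)-T$, so strong concavity places the maximizer over $Y_0$ in $B(0,2\sqrt{\kappa T})$. The ball constraint is then inactive.

Take a maximal $9\sqrt{\kappa D}$-separated subset $y_1,\dots,y_I$ of $Y_0$. By volume, $I\le(1+\frac23\sqrt{T/D})^d\le(T/D)^{d/2}$, so $I^2\le D^2/T$. For each $i$, estimate $\nabla_yf(0,y_i)$ and $f(0,y_i)$ by averages of $\lceil IT\sigma^2/D\rceil$ samples. One sample of the value is the inner product of $y_i$ with the dual answer at $(0,Uy_i)$, where $U$ is uniform on $[0,1]$. It is unbiased, with variance $O(T\sigma^2)$ once $\sigma^2\ge T$.

This takes $O(D\sigma^2)$ calls. The estimated linear model at the nearest $y_i$ approximates $f(0,\cdot)$ on $Y_0$ with uniform error $O(D)+\mathcal E$. Bounding the largest squared statistical error by the sum over $i$ gives $\E\mathcal E^2\lesssim D$.

Next, $f(x,y)-f(0,y)=\int_0^1\ip{\nabla_xf(sx,y)}x\,ds$. Exact primal gradients on a fine net determine this difference within $1$ on $X_0\times Y_0$. The size of the net is bounded in terms of $(\kappa,d,T)$, so it is at most $\sigma^2$ for large $\sigma$. We now have an estimate $\hat f$ of $f$. Let $x_0$ minimize $u(x)+\sup_{Y_0}\hat f(x,\cdot)$ over a finite $1$-net of $X_0$. Since $\Phi^0\le\Phi$,
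\[
u(x_0)+\Phi^0(x_0)\le\min\Psi+O(D)+2\mathcal E .
\]
If $\mathcal E\le T/4$, then \eqref{eq:inactive} shows that the left side is $\Psi(x_0)$. The opposite event has probability $O(D/T^2)$, and $\Psi-\min\Psi\lesssim T^2$ on $X_0$. This proves the claim about $x_0$.

\emph{Descent.} At fixed $x$, a projected stochastic ascent step of size $h=1/(\kappa\sigma^2)$ satisfies
\[
\E\norm{y^+-y^*(x)}^2\le(1-h/\kappa)\norm{y-y^*(x)}^2+h^2\sigma^2 .
\]
A \emph{round} of $\lceil4\kappa^2\sigma^2\rceil$ steps therefore turns a mean squared error $e$ into at most $e/32+1$. Since $\norm{y^*(x_0)}\lesssim T$, we reach $y^0$ with error $O(1)$ in $O(\log T)=O(D)$ rounds from the origin. Now iterate
\[
g_t=\nabla_xf(x_t,y^t)+\nabla u(x_t),\qquad x_{t+1}=x_t-g_t/(6\kappa),
\]
and obtain $y^{t+1}$ from $y^t$ by one round at $x_{t+1}$. With $e_t=\E\norm{y^t-y^*(x_t)}^2$, the Lipschitz bound on $y^*$ and smoothness of $\Psi$ give
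\begin{align*}
e_{t+1}&\le e_t/16+\E\norm{g_t}^2/576+1,\\
12\kappa\,\E[\Psi(x_{t+1})-\Psi(x_t)]&\le-\E\norm{\nabla\Psi(x_t)}^2-\tfrac12\E\norm{g_t}^2+e_t .
\end{align*}
Summing over $t<\lceil D\rceil$ gives $\sum_t\E\norm{\nabla\Psi(x_t)}^2\lesssim D$. Since $\norm{\nabla u}\le1$, a uniformly chosen iterate has $\E\norm{\nabla\Phi}\lesssim1$. The total number of calls is $O(D\sigma^2)$.
\end{proof}

\section{Conclusion}

The stochastic complexity of SAPD+ is already forced by a constant number of variables and additive Gaussian noise. With exact primal gradients and a fixed condition number, logarithmically many variables are necessary and sufficient.

We do not determine the smallest dimension in Theorem~\ref{thm:main} or the constant in the exponent $1-\Theta(1/d)$. The algorithm of Theorem~\ref{thm:exact}(b) needs very large noise and is not computationally efficient. For exact primal gradients in fixed dimension, the range between bounded $\kappa$ and $\kappa=T^4$ remains open.

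\appendix

\section{Trenches and Moves}\label{app:tools}

On $[0,1]$ we have $\lambda'=30t^2(1-t)^2$, $\lambda\le10t^3$ and $1-\lambda\le10(1-t)^3$. Direct calculation and \eqref{eq:self} give
\[
0\le\lambda'\le2,\qquad|\lambda''|\le6,\qquad\lambda(1-\lambda)\le\lambda',\qquad\lambda'^2\le12\min\{\lambda,1-\lambda\}.
\]
In every dimension, a bump $\chi$ of radius $r$ therefore satisfies
\[
\chi(1-\chi)/r\le\norm{\nabla\chi}\le2/r,\qquad\norm{\nabla^2\chi}\le6/r^2 .
\]

Write $x=(s,z)$ and call $s\in\R$ the \emph{time}. Both constructions have the form $F=b_w-H$ with $H\ge0$, $w\ge8$ and
\[
b_w(s,z)=2\varrho(s)-s+\varrho(\norm z-w+1).
\]
This background satisfies $0\le b_w\le|s|+\norm z+1$, $\norm{\nabla b_w}\le2$, $\norm{\nabla^2b_w}\le4$ and $\ip{\nabla b_w(x)}x\ge0$. For $|s|\ge1/2$, $\partial_sb_w=\operatorname{sign}s$. The vector $\nabla_zb_w$ is a nonnegative multiple of $z$. It vanishes for $\norm z\le3w/4$ and has norm $1$ for $\norm z\ge w$. Throughout the appendix, $g=\norm{\nabla_zF}$.

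\begin{lemma}[Gradient test]\label{lem:test}
Suppose that at some point, for $\chi\in[0,1]$ and $\alpha,\beta\ge0$,
\[
1-\alpha\chi-\beta g\le\partial_sF\le-1+\alpha(1-\chi)+\beta g,\qquad\alpha\chi(1-\chi)\le\beta g .
\]
Then $\norm{\nabla F}\ge1/(1+3\beta)$ there.
\end{lemma}
\begin{proof}
If $\chi\le1/2$, then $\alpha\chi\le2\beta g$, so $\partial_sF\ge1-3\beta g$. Otherwise $\partial_sF\le-1+3\beta g$ in the same way.
\end{proof}

We define $H$ on consecutive time segments. On a segment $[s_0,s_0+\tau]$, the symbol $\lambda$ means $\lambda((s-s_0)/\tau)$, and $\dot\lambda\le2/\tau$ is its $s$-derivative. Since $\lambda'$ and $\lambda''$ vanish at $0$ and $1$, consecutive formulas agree to second order. Thus $H$ will be $C^2$, and a junction may be assigned to either segment.

\paragraph{Entrance.}
For $s\le w$, let $H=2\varrho(s)\chi_{0,w}$. Then $\partial_sF=-1$ if $\norm z\le w$, and $g\ge1$ otherwise. The Hessian is $O(1)$.

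\paragraph{Moves.}
A \emph{trench} is a function $A(s)\chi_{c,r}(z)$ with $A'=2$ and $A\ge r$. A \emph{move} from $(c_0,r_0)$ to $(c_1,r_1)$ is the same formula with $(c,r)=(1-\lambda)(c_0,r_0)+\lambda(c_1,r_1)$. Its speed is $\varsigma=(\norm{c_1-c_0}+|r_1-r_0|)/\tau$. We have $\partial_s\chi=-\ip{\nabla_z\chi}{\dot c+\dot r(z-c)/r}$, and $\norm{z-c}\le2r$ on the support. This identity and one more differentiation give
\begin{equation}\label{eq:move}
|\partial_s\chi|\le4\varsigma\norm{\nabla_z\chi},\qquad\norm{\nabla^2(A\chi)}\lesssim(1+\varsigma)^2A/\min\{r,\tau\}^2 .
\end{equation}
In every move below, $\partial_sF=1-\partial_s(A\chi)$ and $g\ge A\norm{\nabla_z\chi}$. Lemma~\ref{lem:test} then applies with $\alpha=2$ and $\beta=2+4\varsigma$.

\paragraph{Hidden supports.}
Suppose $c_0$ and $c_1$ each have their own secret as a summand, both secrets come after checkpoint $j$, and they are uniform on $m$-dimensional balls of radii at least $hr_0$ and $hr_1$. One of $(1-\lambda)r_0$ and $\lambda r_1$ is at least $r/2$. Condition on all secrets but the corresponding one. Then $c$ is uniform on an $m$-dimensional ball of radius at least $hr/2$. For fixed $(s,z)$, therefore,
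\begin{equation}\label{eq:hit}
\Prob\big(z\in B(c,2r)\mid\G_j\big)\le(4/h)^m .
\end{equation}
The same bound holds for a stationary bump whose center has one such summand.

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}

\subsection{Construction}

For $k\ge-1$, let $w_k=2^{24(6/5)^k}$. Then $w_k/w_{k-1}=w_k^{1/6}\ge16$ for $k\ge0$. Let $N_0=1$ and $n_0=0$. For $k\ge1$, let $N_k$ be the largest power of two not exceeding $w_k^{4/3}$, and let $n_k=N_k/N_{k-1}$, which is divisible by $4$.

A \emph{block} of level $k$ is a function $H_k$ on $[w_k,\ell_k]\times\R^m$. It starts as the trench $2s\chi_{0,w_k}$. It has secrets $c_1,\dots,c_{n_k}$ and an \emph{exit} secret $e$, all uniform in $B(0,w_k/2)$. It also has independent children $H^{(i)}_{k-1}$ with exits $e_i$. For $i=1,\dots,n_k$ it runs three segments.
\begin{enumerate}[itemsep=0pt]
\item \emph{Move} to $(c_i,w_{k-1})$, with $A=2s$ and duration $w_k$.
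\item \emph{Call.} Let $t$ be the current time, $D=2(t-w_{k-1})$ and $\chi=\chi_{c_i,w_{k-1}}$. Until the child ends, set
\[
H_k(s,z)=D\chi(z)+H^{(i)}_{k-1}(s-D/2,\,z-c_i).
\]
\item \emph{Return.} With $\chi'=\chi_{c_i+e_i,w_{k-2}}$ and duration $w_k$, set $H_k=2s\chi'+(1-\lambda)D(\chi-\chi')$.
\end{enumerate}
The block ends with a move of duration $w_k$ to $(e,w_{k-1})$. Blocks of level $0$ are \emph{leaves}; each consists of this last move alone.

A block has $N_k$ leaves and satisfies $0\le H_k\le2s$. For $k\ge1$,
\[
\ell_k-w_k=n_k(\ell_{k-1}-w_{k-1})+(2n_k+1)w_k .
\]
Since $w_k/N_{k-1}\asymp w_k^{-1/9}$ is summable, dividing by $N_k$ gives
\begin{equation}\label{eq:len}
\ell_k\asymp N_k\asymp w_k^{4/3}\le w_k^{25/18}=w_{k-2}^2\qquad(k\ge1).
\end{equation}

Choose $K$ with $N_{K-1}\le S_0<N_K$. The top block has level $K$ but only $\lfloor S_0/N_{K-1}\rfloor$ children. It has $S\in[S_0/2,S_0]$ leaves and ends at a time $\ell\asymp S$. Let $H$ be the entrance with $w=w_K$, followed by the top block, followed by
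\[
H=2s\big(1-\lambda((s-\ell)/w_{K-1})\big)\chi_{e,w_{K-1}}\qquad(s\ge\ell).
\]
Put $b=b_{w_K}$, $F=b-H$ and $E=[\ell,\ell+w_{K-1}]\times B(e,2w_{K-1})$. Then $0\le H\lesssim S$, and $H$ is supported in a fixed cube of side $O(S)$.

List the secrets of a block as $c_1$, those of the first child, $c_2$, and so on, with $e$ last. For a leaf $j$, let $\G_j$ be generated by the secrets strictly before its exit. The set $E$ is $m$-hidden because $4w_{K-1}/w_K\le1/4$.

\subsection{Smoothness and nonstationarity}

In a block's own coordinates, $H_k(s,\cdot)$ is supported in $B(0,2w_k)$ during the first move and in $B(0,3w_k/4)$ afterwards. At any time in the top block, $H$ is the sum of one active move or return and the bumps $D\chi$ of the calls in progress. These bumps have disjoint shells. All moves have speed $O(1)$. By \eqref{eq:move} and \eqref{eq:len}, each term has Hessian $O(1)$. Hence so do $H$ and every $H_k$. Similarly, $\norm{\jet H_k}\lesssim\ell_k$.

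Use the coordinates of the active block, of level $k$. On the support of the active term, only one other term contributes to $\nabla_zF$. It is the innermost bump $D\chi_{0,w_k}$, or $b$ if $k=K$. Its contribution is a nonnegative multiple of $z$ and vanishes for $\norm z\le3w_k/4$. It therefore matters only in the first move. There $\norm c\le w_k/2$, so $\ip z{z-c}\ge0$, and the two gradients have nonnegative inner product.

Consequently $g\ge A\norm{\nabla_z\chi}$ in every move, and Lemma~\ref{lem:test} gives $\norm{\nabla F}\gtrsim1$. In a return, $\chi'$ is supported in the floor of $\chi$, and
\[
\partial_sF=1-2\chi'+\dot\lambda D(\chi-\chi'),\qquad g\ge\frac{2\ell_{k-1}}{w_{k-2}}\chi'(1-\chi')\gtrsim w_k^{5/12}\chi'(1-\chi').
\]
Lemma~\ref{lem:test} applies to $\chi'$ with $\alpha=2+2D/w_k\lesssim w_k^{1/3}$ and $\beta=O(1)$. For $s\ge\ell$ and outside $E$, we have $\partial_sF=1$. Thus $\norm{\nabla F}\gtrsim1$ outside $E$.

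\subsection{Conditional variances}

Fix $(s,z)$ and a leaf $j$. If $s$ precedes the leaf's time interval, $\jet H$ is $\G_j$-measurable. Otherwise let $k=k(j,s)$ be the lowest level of a block that contains both the leaf and the time $s$. Times after $\ell$ count as part of the top block. At most $N_k$ leaves have a given value of $k$.

The position of this block and the bumps of all calls enclosing it are $\G_j$-measurable. If $s$ lies in the return from the child containing $j$, so is the term $(1-\lambda)D\chi$. Call the rest of $H$ the \emph{remainder}. Its jet is $O(\ell_k)$.

For $k\ge1$, the time $s$ lies after the call containing $j$. The remainder is then supported in the support of one of the following bumps:
\begin{itemize}[itemsep=0pt]
\item $\chi'$, in the return from the child containing $j$;
\item $\chi_{c_i,w_{k-1}}$, in a later call or return;
\item the moving bump, in a later move;
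\item $\chi_{e,w_{K-1}}$, after time $\ell$.
\end{itemize}
The exit of the child containing $j$ comes after checkpoint $j$, as do all later secrets. So \eqref{eq:hit} applies in every case, with $h=w_{k-1}/(2w_{k-2})=w_k^{5/36}/2$. Since $m=144$, the leaves with $k(j,s)=k$ contribute at most
\begin{equation}\label{eq:level}
O\big(N_k\,\ell_k^2\,w_k^{-20}\big)=O(w_k^{-16})
\end{equation}
to $\sum_j\Var_j(\jet H)$. The leaf with $k=0$, if there is one, contributes $O(1)$.

\subsection{The decomposition}

Let $k_0$ be the largest $k$ with $w_k\le S^{1/3}$. For large $S$ we have $1\le k_0<K$, $w_{k_0}>S^{5/18}$ and $\ell_{k_0}\lesssim S^{4/9}$. On each block of level $k_0$, take a deterministic $C^2$ cutoff $\zeta(s)\in[0,1]$ that vanishes near both ends and equals $1$ near the calls of the middle half of the children. Each outer quarter lasts $\Omega(\ell_{k_0})$, so we can arrange $|\zeta'|\lesssim\ell_{k_0}^{-1}$ and $|\zeta''|\lesssim\ell_{k_0}^{-2}$.

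Let $P=\zeta H_{k_0}$ on these blocks, translated to their positions, and $P=0$ at other times. Let $Q=H-P\ge0$. Keep as checkpoints only the $S/2$ leaves that lie in middle children. Claims (i) and (ii) follow from the bounds above.

The nonnegative inner product found earlier gives $\norm{\nabla H_{k_0}}\le\norm{\nabla H}\le\norm{\nabla F}+2$. Also $|\zeta'|H_{k_0}\lesssim1$. This proves (iii).

For (iv), if $k(j,s)\le k_0$, then $P$ is a $\G_j$-measurable function plus $\zeta$ times the remainder. If $k(j,s)>k_0$, then at time $s$ the function $P$ either vanishes or comes from a later call. In the latter case it is supported in the ball used for the remainder. So \eqref{eq:level} holds for $P$, and hence for $Q$. Summing over $k$ gives the bound for $P$.

If $k(j,s)<k_0$, then $\zeta=1$ near $s$. There $Q$ is the sum of the enclosing bumps, which is $\G_j$-measurable. Therefore
\[
\sum_j\Var_j(\jet Q)\lesssim\sum_{k\ge k_0}w_k^{-16}\lesssim S^{-80/18}\le S^{-4}.
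\]
This completes the proof.\qed

\section{Proof of Proposition~\ref{prop:compact}}\label{app:compact}

Each level now has its own time coordinate. This keeps the radius near the square root of the depth.

\subsection{Construction}

Let $w_k=\rho^{k+3}$ and $r_k=4w_k/\rho$. Set $h_0=8w_0$, $D_k=4r_k+h_{k-1}$ and $h_k=8w_k+\rho^2D_k$. Then $h_k/w_k^2\le h_{k-1}/w_{k-1}^2+17\rho/w_k$, so $h_k\le w_k^2$ for all $k$.

We define $F_k=b_{w_k}-H_k$ on $\R\times\R^{k+m}$. For $k\ge1$, the variable $z$ ranges over the domain of $F_{k-1}$. Drop the index from $w,r,D$. Let $n=\rho^2$ for $k\ge1$ and $n=0$ for $k=0$, and let $\tau=w/(4n+1)\ge4$.

The secrets $c_1,\dots,c_n,e$ are uniform in the ball of radius $w/2$ in the last $m$ coordinates. The \emph{endpoint} of $F_k$ is $x^*=(3w,e)$. Take independent children $F^{(i)}_{k-1}$ with endpoints $x_i^*$. Order the secrets and define checkpoints as in Appendix~\ref{app:two}, now keeping all leaves.

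Use the entrance for $s\le w$. Split $[w,2w]$ into segments of length $\tau$. For $i=1,\dots,n$, put
\[
A=2s+(i-1)D,\quad\chi=\chi_{c_i,r},\quad\chi'=\chi_{c_i+x_i^*,\,4r_{k-1}},\quad Z(z)=4r-F^{(i)}_{k-1}(z-c_i).
\]
Move the trench to $(c_i,r)$, and then run three \emph{blends}:
\begin{align}
H_k&=(A+\lambda Z)\chi,\label{eq:b1}\\
H_k&=A\big((1-\lambda)\chi+\lambda\chi'\big)+Z\chi,\label{eq:b2}\\
H_k&=(A+\lambda D)\chi'+(1-\lambda)Z\chi.\label{eq:b3}
\end{align}
In the last segment, move to $(e,r)$ with $A=2s+nD$. For $s\ge2w$, set
\begin{equation}\label{eq:end}
H_k=(2s+nD)\big(1-\lambda((s-3w)/r)\big)\chi_{e,r}.
\end{equation}

By induction, $0\le Z\le D$ on the support of $\chi$, and $0\le H_k\le h_k$. The support of $H_k$ and the ball $B(x^*,8r)$ both lie in the interior of $B(0,4w_k)=B(0,r_{k+1})$. So $\chi'$ is supported in the floor of $\chi$. On the shell of $\chi$ the child equals its background, whose gradient has norm at least $1$ and nonnegative radial component. Likewise $F=F_K$ satisfies $\ip{\nabla F(x)}x\ge0$ for $\norm x\ge R=4w_K$.

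\subsection{Nonstationarity}

We first show that, for $4r\le\norm{x-x^*}\le8r$ and $t\ge0$,
\begin{equation}\label{eq:nocancel}
\norm{\nabla F_k(x)+t(x-x^*)}\ge\max\big\{t\norm{x-x^*}/8,\ 1/63\big\}.
\end{equation}
Here \eqref{eq:end} applies, so $\nabla_zF_k$ is a nonnegative multiple of $z-e$. If $\norm{z-e}\ge r$, the $z$-component on the left has norm at least $tr$. Otherwise $|s-3w|>3r$ and $\partial_sF_k=\operatorname{sign}(s-3w)$, so the $s$-component has size at least $3tr$. This gives the first bound. By the triangle inequality, the left side is then at least $\norm{\nabla F_k}/9$. Finally $\norm{\nabla F_k}\ge1/7$: for $s\le3w$ use Lemma~\ref{lem:test} with $\beta=2$, and for $s\ge3w$ we have $\partial_sF_k=1$.

We claim that $\norm{\nabla F_k}\ge\gamma$ outside $B(x^*,3r)$, with one $\gamma=\rho^{-O(1)}$ for all $k$. This holds in the entrance and in \eqref{eq:end}. Moves have speed $O(\rho^2)$, and $g\ge A\norm{\nabla_z\chi}$ as in Appendix~\ref{app:two}, so Lemma~\ref{lem:test} covers them. In a blend, $\partial_sF_k=1$ outside the support of $\chi$. Inside it we treat the three formulas in turn.

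In \eqref{eq:b1}, $\partial_sF_k=1-(2+\dot\lambda Z)\chi$, which is at most $-1$ on the floor. On the shell, $Z\le4r$, and $\nabla Z$ and $\nabla\chi$ have nonnegative inner product. So $g\ge A\norm{\nabla\chi}\ge\chi(1-\chi)$. Apply Lemma~\ref{lem:test} with $\alpha=\beta=2+\dot\lambda Z=O(\rho)$.

In \eqref{eq:b2}, $\partial_sF_k=-1$ on the floor of $\chi'$. On the shell of $\chi$, we have $\partial_sF_k\ge1-2\chi$ and $g\ge\chi$, so $\norm{\nabla F_k}\ge1/3$. Elsewhere $\nabla_zF_k=\nabla F_{k-1}-\lambda A\nabla\chi'$. Its norm is at least $1/63$ on the shell of $\chi'$ by \eqref{eq:nocancel}, and at least $\gamma$ off the support of $\chi'$ by induction.

In \eqref{eq:b3}, put $\alpha=2+\dot\lambda D$. Then
\[
1-\alpha\chi'\le\partial_sF_k=1-2\chi'+\dot\lambda(Z\chi-D\chi')\le-1+\alpha(1-\chi').
\]
Only the shell of $\chi'$ needs attention. There $\nabla_zF_k=(1-\lambda)\nabla F_{k-1}-(A+\lambda D)\nabla\chi'$. If $\lambda\le1/2$, \eqref{eq:nocancel} gives $g\ge1/126$. Otherwise it gives $g\ge D\chi'(1-\chi')/(64r_{k-1})$. Since $\tau\asymp r_{k-1}\le D$, we have $\alpha\lesssim D/r_{k-1}$, and Lemma~\ref{lem:test} applies with $\beta=O(1)$.

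The induction hypothesis was used once and without loss, so the claim follows. At level $K$, the set $E=B(x^*,3r)$ is $m$-hidden because $6r/w\le1/2$.

\subsection{Smoothness}

We show $\norm{\nabla^2F_k}\le\Lambda$ for one $\Lambda=\rho^{O(1)}$. At level $k$ all amplitudes are at most $w^2$, and all radii and durations are at least $w/(5\rho^2)$. On the shell of $\chi$ the child is its background. On the support of $\chi'$ it is given by \eqref{eq:end}. So the Hessian is $\rho^{O(1)}$, without induction, except in the part of a blend where $\chi=1$ and $\chi'=0$.

There $H_k=a(s)+\phi(s)Z(z)$ with $\phi\in\{\lambda,1,1-\lambda\}$, and $|\partial_s^2H_k|\le\rho^{O(1)}$. We have $\dot\phi^2\le12(1-\phi)/\tau^2$. By induction and \eqref{eq:self}, $\norm{\nabla Z}^2\lesssim\Lambda w^2$. For a direction $(p,u)$, the mixed term therefore satisfies
\[
2|\dot\phi|\,\norm{\nabla Z}\,|p|\,\norm u\le(1-\phi)\Lambda\norm u^2+\frac{12\norm{\nabla Z}^2}{\Lambda\tau^2}p^2\le(1-\phi)\Lambda\norm u^2+\rho^{O(1)}p^2 .
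\]
The $zz$ term is at most $\phi\Lambda\norm u^2$ in absolute value. So the quadratic form is bounded by $\Lambda\norm u^2+\rho^{O(1)}p^2$, where the second coefficient does not depend on $\Lambda$ or $k$. Taking $\Lambda$ to be a large fixed power of $\rho$ closes the induction.

\subsection{Leakage}

The time coordinates of a query select at most one leaf. Start at level $K$, pass to child $i$ if the current time lies in one of its blends, and stop otherwise. The translations $c_i$ do not change time coordinates, so the selection is deterministic.

Let $j$ be a leaf that is not selected. We claim that $\jet H_k$ equals a $\G_j$-measurable vector except with conditional probability $k(128/\rho)^m$. For $k=0$ there is no such leaf. For $k\ge1$, let $i$ be the child containing $j$.
\begin{itemize}[itemsep=0pt]
\item Before the blends of child $i$, the jet is $\G_j$-measurable.
\item After them, it vanishes except with probability $(128/\rho)^m$, by \eqref{eq:hit} with $h=\rho/32$.
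\item During them, $c_i$ is $\G_j$-measurable. The jet is determined by $c_i$ and the child's jet unless $z$ lies in the support of $\chi'$. That event has probability at most $(128/\rho)^m$, and induction applies to the child.
\end{itemize}
By \eqref{eq:self}, $\norm{\nabla H_K}^2\le\rho^{2K+O(1)}$. There are $\rho^{2K}$ leaves, and $256/\rho\le\rho^{-1/2}$. Since $m=10K$, the unselected leaves satisfy
\[
\sum_j\Var_j(\nabla F)\le K\rho^{4K+O(1)}\,2^{-m}\rho^{-5K}\le2^{-m}\rho^{O(1)} .
\]

Now redraw the secrets after the checkpoint of the selected leaf. The centers $c_i$ on the path to this leaf do not change. At level $1$ the jet changes by at most $\rho^{O(1)}$, since $\norm{\jet H_1}\le\rho^{O(1)}$.

At a level $k\ge2$, the child's time is at most $2w_{k-1}$, so $\chi'$ vanishes near the query for both draws. The change in the child is supported where $\chi=1$. Hence the change in $F_k$ is $\phi(s)$ times the change in the child. Since $\tau\ge4$, we have $\phi^2+\dot\phi^2\le1$, so the norm of the change in the jet does not grow from one level to the next. Thus $\nabla F$ has leakage $\rho^{O(1)}$.\qed

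\end{document}
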